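# Nyström Projections Can Lower the Regret of Kernel UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström approximations are used in kernel bandits to save computation, and they are judged by how well they preserve the regret of exact kernel UCB. We ask whether they can improve it, and show that they can, by a power of the horizon $T$. We keep the estimator and the index of EK-UCB (Zenati et al., 2022), but give all actions the same anchors. For every tree kernel with bounded branching, this rule is minimax optimal up to logarithms, in both $T$ and the number of actions. Under capacity $\alpha$ its regret is $\tilde O(T^{\frac{1+2\alpha}{2+2\alpha}})$, while exact kernel UCB suffers $\Omega(T^{\frac{1+\alpha}{2}})$ for every regularization and every nondecreasing exploration schedule. For a Gaussian kernel on clustered contexts, about $\sqrt T$ sampled anchors give the optimal regret $\tilde O(T^{3/4})$, while the exact algorithm has linear regret.

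## 1 Introduction

In a kernel contextual bandit, the mean reward belongs to a reproducing kernel Hilbert space (RKHS). Kernel UCB (K-UCB) plays the action that maximizes a ridge estimate plus a confidence width. Since its cost is cubic in the horizon, Zenati et al. (2022) introduced EK-UCB, which projects past observations on a growing dictionary of anchors. Their regret bound matches the one for K-UCB when the dictionary is large enough, and degrades when it is smaller.

That comparison treats the exact algorithm as the best one can hope for. We ask: **can the projected algorithm have a smaller regret exponent than every tuning of the exact one?**

The answer is yes, because of a feature of EK-UCB. Its width is evaluated at the unprojected feature, so it contains the distance from that feature to the span of the anchors. If the actions share their anchors, this distance is the same for all of them. The bonus for an action played $N$ times nearby is then about
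$$\beta\sqrt{\tau+1/N}\approx\beta\sqrt\tau+\frac{\beta}{2\sqrt\tau N},$$
where $\tau$ comes from the projection error. The first term is large but cancels when actions are compared. The second explores at the optimal rate.

We prove the separation for two families of kernels. We also show that the trade-off of Zenati et al. is tight when anchors are collected separately for each action, so that sharing them matters.

| Algorithm | Regret | Reference |
|---|---|---|
| K-UCB, any tuning | $\Omega(T^{\frac{1+\alpha}{2}})$ | Theorem 3.1 |
| SupKernelUCB | $\tilde O(T^{\frac{1+\alpha}{2}})$ | Valko et al. (2013) |
| EK-UCB, anchors at played pairs | $\tilde O(T^{\frac{1+3\alpha}{2+2\alpha}})$ | Zenati et al. (2022) |
| SquareCB with kernel regression | $\tilde O(A^{\frac1{1+\alpha}}T^{\frac{1+2\alpha}{2+2\alpha}})$ | Foster and Rakhlin (2020) |
| **EK-UCB, shared anchors** | $\tilde O(A^{\frac1{2+2\alpha}}T^{\frac{1+2\alpha}{2+2\alpha}})$ | Theorem 4.1 |
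| Any algorithm | $\Omega(A^{\frac1{2+2\alpha}}T^{\frac{1+2\alpha}{2+2\alpha}})$ | Proposition 3.1 |

*Table 1: Worst-case regret for a tree kernel of capacity $\alpha$ and $A$ actions. The first three rows treat $A$ as a constant.*

## 2 Related Work

Kernel contextual bandits go back to Krause and Ong (2011) and Valko et al. (2013). The Nyström methods of Calandriello et al. (2019, 2020) and Zenati et al. (2022) aim to recover the guarantee of the exact rule. In regression, Rudi et al. (2015) showed that subsampling regularizes, but tuned exact ridge regression is already optimal there. We know of no earlier result in which a Nyström UCB rule beats all tunings of the exact rule by a polynomial factor.

Foster and Rakhlin (2020) discuss the limits of optimism for rich function classes. Xu (2026) gives an action set on which UCB, calibrated by the maximal information gain $\gamma_T$, has linear regret. Without contexts, Ma and Scarlett (2026) prove a general lower bound $\tilde\Omega(\sqrt{T\gamma_T})$. Our regret is polynomially below this quantity, so contexts are essential to the gain.

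For fixed $A$, the optimal exponents below are already attained by randomized inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Inverse-count bonuses appear in Xu and Zeevi (2020). Partitions of the context space are classical (Rigollet and Zeevi, 2010; Slivkins, 2014). Our contribution is that the EK-UCB index produces this type of exploration through its projection error. The lower bounds use restricted invertibility (Spielman and Srivastava, 2012) and the testing argument of Auer et al. (2002).

## 3 Warm-up: What Exact Kernel-UCB Can Achieve

This section sets the two benchmarks: the best tuning of K-UCB and the minimax regret.

**Notations.** The symbol $\asymp$ hides constants, and $\tilde O$ also hides powers of $\log T$. The constants $c,C$ may change from line to line.

### 3.1 Setup

Let $T\ge100$ and $2\le A\le T$. The context kernel $k$ has feature map $\phi:\mathcal X\to\mathcal H$ and satisfies $k(x,x)=1$. The joint kernel is $k(x,x')\mathbf 1\{a=a'\}$. At round $t$, the agent sees $x_t$, plays $a_t\in[A]$ and receives
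$$r_t=f_{a_t}(x_t)+\varepsilon_t,\qquad f_a(x)=\langle\theta_a,\phi(x)\rangle,\qquad \sum_a\|\theta_a\|^2\le1 .$$
The noise is i.i.d., centered and 1-sub-Gaussian, which includes zero noise. Contexts may depend on the past. The regret is
$$R_T=\mathbb E\sum_{t\le T}\Big(\max_a f_a(x_t)-f_{a_t}(x_t)\Big).$$
The worst case is taken over parameters, contexts and noise laws.

With $K_T=[k(x_s,x_t)]_{s,t\le T}$, define
$$d(\lambda,T)=\sup_{x_1,\dots,x_T}\operatorname{Tr}\big(K_T(K_T+\lambda I)^{-1}\big),\qquad D=\min\{\mu\in\mathbb N:\ \mu\ge A,\ \mu\ge A\,d(\mu,T)\}.$$
Since $d(\mu,T)\le T/\mu$, we have $D\le T$. The kernel has *capacity $\alpha$* if $d(\lambda,T)\asymp(T/\lambda)^\alpha$ for all $1\le\lambda\le T$. It *contains the constants* if some unit vector $u$ satisfies $\langle u,\phi(x)\rangle=c_0>0$ for all contexts $x$.

### 3.2 Algorithms: K-UCB and EK-UCB

The joint kernel is block diagonal, so EK-UCB can be written one action at a time. Let $P=P_{t,a}$ project on the span of the anchors of action $a$. With sums over the rounds $s<t$ where $a_s=a$, set
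$$\tilde V_{t,a}=\lambda I+\sum_sP\phi(x_s)\otimes P\phi(x_s),\qquad \tilde\theta_{t,a}=\tilde V_{t,a}^{-1}\sum_s r_sP\phi(x_s).$$
EK-UCB maximizes
$$\hat f_{t,a}+\beta_t\sigma_{t,a},\qquad \hat f_{t,a}=\langle\tilde\theta_{t,a},\phi(x_t)\rangle,\quad \sigma_{t,a}=\|\phi(x_t)\|_{\tilde V_{t,a}^{-1}},$$
with ties going to the smallest action. K-UCB is the case $P=I$. The width splits as
$$\sigma_{t,a}^2=v_{t,a}+\|(I-P)\phi(x_t)\|^2/\lambda,\qquad v_{t,a}=\|P\phi(x_t)\|^2_{\tilde V_{t,a}^{-1}}.\tag{1}$$
The projection error is $\mu_{t,a}=\|\sum_s(I-P)\phi(x_s)\otimes(I-P)\phi(x_s)\|$.

A *tuning* is a number $\lambda>0$ and a deterministic nondecreasing sequence $\beta_t\ge0$. It may depend on $T$, $A$ and the kernel. We also allow any data-dependent sequence with $\beta_t\ge\max(1,\sqrt\lambda)$, which covers the usual theoretical radius.

### 3.3 Regret analysis

**Theorem 3.1.** *If $k$ contains the constants, then for every tuning the worst-case regret of K-UCB is at least*
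$$c\,c_0\sqrt{T\,d(1,T)},$$
*where $c>0$ is absolute. This holds already for i.i.d. contexts.*

The proof is a dichotomy. With a small radius, K-UCB can lock onto a bad action. With a large radius, it keeps retrying a uniformly bad action in each small region of the context space.

**Proposition 3.1.** *For every kernel, every algorithm has worst-case regret at least $c\sqrt{TD}$, already for i.i.d. contexts.*

**Discussion.** For fixed $A$, the optimized guarantee of Zenati et al. is $\tilde O(D\sqrt T)$. Under capacity $\alpha\in(0,1)$, the quantities $\sqrt{TD}$, $\sqrt{Td(1,T)}$ and $D\sqrt T$ have strictly increasing exponents. The next section reaches the smallest of them.

## 4 Efficient Kernel-UCB with Shared Anchors

### 4.1 Upper confidence bounds with a shared projection

A dictionary is *shared* if it has the form $\mathcal Z_t\times[A]$, so that $P_{t,a}=P_t$. The last term of (1) is then a number $\tau_t$ that does not depend on $a$.

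**Lemma 4.1.** *With a shared dictionary and $\tau_t>0$, EK-UCB maximizes $\hat f_{t,a}+W_{t,a}$, where $W_{t,a}=\beta_t(\sqrt{\tau_t+v_{t,a}}-\sqrt{\tau_t})$ satisfies*
$$\frac{\beta_t}{3}\min\Big\{\frac{v_{t,a}}{\sqrt{\tau_t}},\sqrt{v_{t,a}}\Big\}\le W_{t,a}\le\frac{\beta_tv_{t,a}}{2\sqrt{\tau_t}}.$$

*Proof.* Subtract $\beta_t\sqrt{\tau_t}$ from every index, and write $W=\beta v/(\sqrt{\tau+v}+\sqrt\tau)$. ∎

The usual analysis sums the full widths $\beta_t\sigma_{t,a_t}$. We will show that the reduced index is still nearly optimistic, so that it suffices to sum the much smaller $W_{t,a_t}$.

### 4.2 Learning with incremental projections on a tree

Take a rooted infinite tree in which each node has between $1$ and $B$ children. Contexts are infinite paths from the root, and $x\in Q$ means that $x$ passes through the node $Q$. The root has level $0$, and a node of level $j$ has scale $\rho_Q=2^{-j-1}$. The *tree kernel* has features
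$$\phi(x)=\sqrt3\sum_{Q\ni x}\rho_Qe_Q,$$
where the $e_Q$ are orthonormal. Thus $k(x,x')=1-4^{-j}$ when the two paths share $j$ nodes. This is the covariance of a nested random-effects model. It contains the constants, with $c_0=\sqrt3/2$.

Our anchors are nodes, viewed as contexts observed at a finite resolution. The feature $\phi(Q)$ is the same sum stopped at $Q$.

> **Algorithm 1: EK-UCB with shared tree anchors**
>
> **Input:** an integer $\mu$ and parameters $\lambda,\beta$. Start with $\mathcal Z=\{\text{root}\}$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and play the EK-UCB action for the dictionary $\mathcal Z\times[A]$.
> 2. Whenever a leaf $Q$ of $\mathcal Z$ contains at least $\mu/\rho_Q^2$ of the contexts seen so far, add its children to $\mathcal Z$.

The dictionary only grows. As in Zenati et al., the parameter $\mu$ controls the projection error.

### 4.3 Regret analysis

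Let $H=1+\lfloor\log_4T\rfloor$ and $L=2\log(2HB^HT^3)$.

**Theorem 4.1.** *Take any tree kernel and any integer $\mu\in[D,T]$. Run Algorithm 1 with $\lambda=1/A$ and $\beta=36\sqrt{BHL\mu}$. For arbitrary adaptive contexts,*
$$R_T\le C_B\sqrt{T\mu}\,\log^3T,\qquad |\mathcal Z|\le1+\tfrac43BH\,d(\mu,T),$$
*where $C_B$ depends only on $B$. With probability at least $1-1/T$, every index is an upper bound on the corresponding mean reward.*

By Proposition 3.1, the choice $\mu=D$ is minimax optimal up to logarithms for each such kernel.

**Corollary 4.1.** *For every $\alpha\in(0,1)$ there is a tree kernel of capacity $\alpha$. On it, Algorithm 1 with $\mu=D$ has regret*
$$\tilde O\big(A^{\frac1{2+2\alpha}}T^{\frac{1+2\alpha}{2+2\alpha}}\big),$$
*while every tuning of K-UCB has worst-case regret $\Omega(T^{\frac{1+\alpha}2})$. For fixed $A$ and $1\le m\le T^{\frac\alpha{1+\alpha}}$, a dictionary of size $\tilde O(m)$ gives regret $\tilde O(Tm^{-\frac1{2\alpha}})$.*

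The last bound is smaller by a factor $\sqrt m$ than the trade-off $Tm^{\frac{\alpha-1}{2\alpha}}$ of Zenati et al. A sharper analysis of their dictionary would not remove this factor.

**Proposition 4.1.** *Let $k$ contain the constants and have capacity $\alpha\in(0,1)$. Let $\max(1,\lambda)\le\mu\le T/100$ and $\ell\ge1$, with $m=(T/\mu)^\alpha\ge C\ell$. Run EK-UCB with $\beta_t\ge\sqrt\lambda+\max_a\sqrt{\mu_{t,a}}$ and an incremental dictionary of played pairs. Suppose that on every instance, with probability at least $9/10$:*

- *$\mu_{t,a}\le\mu$ for all $t$ and $a$;*
- *an action played $N$ times in total has at most $\ell(1+d(\mu,N))$ anchors.*

*Then the worst-case regret is at least $c\,\ell^{-1/\alpha}Tm^{\frac{\alpha-1}{2\alpha}}$. The constants depend only on the kernel.*

The two hypotheses are the guarantees that Zenati et al. quote for their sampling routine KORS, read one action at a time, with $\ell$ polylogarithmic.

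### 4.4 A Gaussian kernel with sampled anchors

The gain also occurs with anchors sampled from the context distribution. Take $k(x,x')=2^{-\|x-x'\|^2/2}$ on $\ell_2$. We call the contexts *clustered* if
$$x_t=e_{g_t}+e'_t,$$
where all the $e_g,e'_t$ are orthonormal and the users $g_t$ are i.i.d. from an unknown law on $\mathbb N$. This is a one-hot encoding of a user and a time stamp.

The shared dictionary consists of the origin and $m=\lceil\sqrt{T/A}\rceil$ independent unlabeled contexts, with their own time stamps. These can be collected by discarding $m$ preliminary rounds, at a cost of at most $2m$.

**Theorem 4.2.** *On clustered contexts:*

1. *EK-UCB with this dictionary and the parameters of Appendix B.4 has $R_T\le CA^{1/4}T^{3/4}\log^{3/2}T$.*
2. *Every algorithm has worst-case regret at least $cA^{1/4}T^{3/4}$.*
3. *Every tuning of K-UCB has worst-case regret at least $cT$, even without noise.*

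## 5 Discussions

Exact kernel UCB is not the best that its approximations can hope to match. A projection error that is common to all actions changes how the index explores, and it can make the index minimax optimal.

Theorem 3.1 and Proposition 3.1 apply to general kernels, but the upper bounds cover only the two families above. They use two properties: the projected features are constant on cells, and the projection error stays away from zero on each cell. Both fail for a Matérn kernel on a cube with anchors on a grid. We leave that case open.

---

# Appendix

Appendix A proves the results of Section 3, and Appendix B those of Section 4. We omit the indices $t,a$ when they are fixed.

## A Proofs of Section 3

### A.1 Preliminary lemmas

Let $\xi_s=\langle\theta_a,(I-P)\phi(x_s)\rangle$. The definitions give
$$\tilde V(\tilde\theta-\theta_a)=\sum_s(\varepsilon_s+\xi_s)P\phi(x_s)-\lambda\theta_a.\tag{2}$$
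Without noise, pairing (2) with $\tilde\theta-\theta_a$ and applying Cauchy–Schwarz gives $\|\tilde\theta-\theta_a\|_{\tilde V}\le\|\xi\|_2+\sqrt\lambda\|\theta_a\|$. Hence, without noise,
$$|\hat f-f_a(x_t)|\le(\sqrt\lambda+\sqrt{\mu_{t,a}})\,\|\theta_a\|\,\sigma.\tag{3}$$

**Lemma A.1.** *Let $g$ lie in the range of $P$, with $\langle g,\phi(x_t)\rangle=1$. Suppose each past context satisfies either $P\phi(x_s)=P\phi(x_t)$ or $\langle g,\phi(x_s)\rangle=0$. Let $N$ count the plays of $a$ at contexts of the first kind, and let $\bar r$ be their mean reward. Then $v\ge1/(N+\lambda\|g\|^2)$. If $N\ge1$, then also*
$$v\le1/N,\qquad|\hat f-\bar r|\le\lambda\|\tilde\theta\|\,\|g\|/N.$$

*Proof.* We have $v=\sup_h\langle h,P\phi(x_t)\rangle^2/\|h\|^2_{\tilde V}$. Taking $h=g$ gives the lower bound. The inequality $\|h\|_{\tilde V}^2\ge N\langle h,P\phi(x_t)\rangle^2$ gives the upper bound. Pairing $\tilde V\tilde\theta=\sum_sr_sP\phi(x_s)$ with $g$ gives $N\hat f+\lambda\langle\tilde\theta,g\rangle=N\bar r$. ∎

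**Lemma A.2.** *For $0<\Lambda\le T$, there are $J\ge\max\{1,d(\Lambda,T)/16\}$ contexts whose Gram matrix is at least $(\Lambda J/T)I$. In particular, $T/J\ge\Lambda$.*

*Proof.* If $d(\Lambda,T)\le16$, one context suffices. Otherwise choose a sequence for which $M=K_T(K_T+\Lambda I)^{-1}$ has trace $\delta\ge d(\Lambda,T)/2$.

We use Theorem 2 of Spielman and Srivastava with $\epsilon=1/2$: a $T\times T$ matrix $0\preceq M\preceq I$ of trace $\delta$ has a principal submatrix of size $\lfloor\delta/4\rfloor$ whose eigenvalues are at least $\delta/(4T)$. Take $J=\lfloor\delta/4\rfloor\ge\delta/8$ and use $K_T\succeq\Lambda M$. ∎

Let $T'=\lfloor T/2\rfloor$. Suppose contexts are uniform on $J$ points, with $n=T/J\ge100$. Call a point *good* if it appears at least $n/4$ times both up to round $T'$ and after it. By Chebyshev's inequality, each point is good with probability at least $0.8$.

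### A.2 Proof of Theorem 3.1

Let $\bar\lambda=\max(1,\lambda)$ and $b_t=\beta_t/\sqrt\lambda$. Unspecified actions have mean zero. Since $d(1,T)\le T$, a linear lower bound is always enough.

With a single repeated context, an action with $N$ plays and reward sum $S$ has index $S/(N+\lambda)+\beta_t/\sqrt{N+\lambda}$. Without noise, this equals
$$f_ay_a+b_t\sqrt{1-y_a},\qquad y_a=N_a/(N_a+\lambda).$$

*Step 1: Small radius.* Suppose $\beta_{T'}\le\sqrt{\bar\lambda}/4$, and use a single context.

If $\lambda\ge1$, take $f_1=1/2$, $f_2=3/4$ and no noise. For $t\le T'$, the index of action 1 is at least $b_t+y_1(1/2-b_t)\ge b_t$, and $b_t$ is the index of an unplayed action. So action 1 is played $T'$ times, and the regret is linear.

If $\lambda<1$, take $f_1=3/4$, $f_2=1/2$ and standard Gaussian noise. Consider the event that the first reward of action 1 is at most $-1$ and all partial sums of the rewards of action 2 are nonnegative. Its probability is a positive absolute constant, because those sums form a random walk with positive drift. On this event, for $2\le t\le T'$, action 1 has a negative index and action 2 a nonnegative one. The regret is again linear.

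For every remaining tuning, $\beta_t>\sqrt{\bar\lambda}/4$ for all $t>T'$. From now on there is no noise.

*Step 2: Large radius and $\bar\lambda>T/100$.* Here $\bar\lambda=\lambda$. Use a single context with $f_1=1/16$. If action 1 is played at a round $t>T'$ where $y_1\ge y_2$, then
$$y_1/16\ge b_t\big(\sqrt{1-y_2}-\sqrt{1-y_1}\big)\ge(y_1-y_2)/8.$$
So whenever it is played after $T'$, we have $y_2\ge y_1/2$. Since $N_1\le100\lambda$, this gives $N_2\ge N_1/202$. Whether or not action 1 is played after $T'$, there are at least $T'/203$ suboptimal plays.

*Step 3: Large radius and $\bar\lambda\le T/100$.* Apply Lemma A.2 with $\Lambda=100\bar\lambda$, and draw contexts uniformly from the $J$ points. Set
$$\Delta=\frac{c_0}4\sqrt{\bar\lambda/n},\qquad\theta_1=\Delta u/c_0.$$
Then $f_1\equiv\Delta$ and $\|\theta_1\|\le1/4$. We have $\hat f_2=0$, and (3) gives $\hat f_1\le\Delta+\beta_t\sigma_1$ for $t>T'$.

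Suppose a good point receives fewer than $n/100$ suboptimal plays. Then action 1 is played there at some round $t>T'$, with local counts $N_1\ge n/5$ and $N_2\le n/100$. The indicator of this point among the $J$ points has an interpolant $g$ with $\|g\|^2\le n/\Lambda$. Lemma A.1 gives $\sigma_1^2\le5/n$ and $\sigma_2^2\ge50/n$. The index of action 2 therefore exceeds that of action 1 by at least
$$\beta_t(\sqrt{50}-2\sqrt5)/\sqrt n-\Delta>0,$$
a contradiction. Hence
$$R_T\ge\frac J2\cdot\frac n{100}\cdot\Delta=\frac{c_0}{800}\sqrt{T\bar\lambda J}.$$
Finally, $\lambda\mapsto\lambda d(\lambda,T)$ is nondecreasing, so $\bar\lambda J\ge\Lambda d(\Lambda,T)/1600\ge d(1,T)/1600$. ∎

### A.3 Proof of Proposition 3.1

Let $\Lambda=\max(A,D-1)\ge D/2$ and $J=\lceil\Lambda/(16A)\rceil$. Either $J=1$, or minimality of $D$ gives $d(\Lambda,T)>\Lambda/A$. In both cases, passing to a subset in Lemma A.2 gives $J$ contexts with Gram matrix at least $(\Lambda J/T)I$.

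Draw contexts uniformly from them, and use standard Gaussian noise. Independently at each context, give one uniformly chosen action the mean $\Delta=\frac14\sqrt{JA/T}$ and the others mean zero. The minimum-norm interpolants have total squared norm at most $\Delta^2T/\Lambda\le1$, because $JA\le2\Lambda$.

Fix a context $x$ and the best actions at all other contexts. Let $\mathbb P_a$ be the law of the interaction when $a$ is best at $x$. Let $\mathbb P_0$ be the law when all means at $x$ are zero. Then
$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0,\mathbb P_a)=\frac{\Delta^2T}{2JA}=\frac1{32}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. So at any round, the best action is played with average probability at most $1/A+1/8\le5/8$. The average regret is at least $3T\Delta/8\ge c\sqrt{TD}$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

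If $x$ lies in the leaf $Q$ of the dictionary, then $P\phi(x)=\phi(Q)$ and $\|(I-P)\phi(x)\|=\rho_Q$. Thus $\tau=A\rho_Q^2$.

Let $\vartheta_Q$ be the norm of the coordinates of $(\theta_a)_{a\le A}$ strictly below $Q$. The sum of the $\vartheta_Q^2$ over the current leaves, or over any one level, is at most $1$.

*Step 1: Size of the dictionary.* All nodes of $\mathcal Z$ have level less than $H$. Let $n_Q$ count the contexts in $Q$ over all $T$ rounds, and let $M_j$ count the nodes of level $j$ that are split.

The level-$j$ coordinates contribute to $K_T$ a positive semidefinite matrix with nonzero eigenvalues $3\rho_Q^2n_Q$. At least $M_j$ of these are at least $3\mu$. Since $\mu\ge D$,
$$M_j\le\tfrac43d(\mu,T)\le\frac{4\mu}{3A}.$$
This proves the size bound, and gives $A|\mathcal Z|\le3BH\mu$.

A split node has $1/\rho_Q\le\sqrt{n_Q/\mu}$. Applying Cauchy–Schwarz on each level, the final dictionary satisfies
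$$\sum_{Q\in\mathcal Z}\frac1{\rho_Q}\le2+2B\sum_j\sqrt{M_jT/\mu}\le5BH\sqrt{T/A}.\tag{4}$$

*Step 2: Confidence ellipsoid.* Fix a node of level less than $H$, an action and an integer $N\le T$. Sum the noise over the first $N$ plays of that action in that node, or over all such plays if there are fewer. By the exponential supermartingale bound, the sum exceeds $\sqrt{LN}$ in absolute value with probability at most $2e^{-L/2}$. By a union bound, none of these deviations occurs with probability at least $1-1/T$. We work on this event.

Pair (2) with any $h$ such that $\|h\|_{\tilde V}=1$.

- The value $\langle h,P\phi(x_s)\rangle$ is constant on each leaf, so the noise term is at most $\sqrt{|\mathcal Z|L}$.
- Each leaf contains at most $\mu/\rho_Q^2$ past contexts, each with $|\xi_s|\le\rho_Q\vartheta_Q$. So the term in $\xi$ is at most $\|\xi\|_2\le\sqrt\mu$.
- The last term is at most $\sqrt\lambda\le1$.

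Therefore
$$\|\tilde\theta-\theta_a\|_{\tilde V}\le\beta_0:=4\sqrt{BHL\mu}=\beta/9.\tag{5}$$
In particular, every index is an upper confidence bound.

*Step 3: The reduced index is nearly optimistic.* Let $Q$ be the leaf containing $x_t$. We claim that for every action,
$$|\hat f-f_a(x_t)|\le W+\zeta_Q,\qquad\zeta_Q=2\rho_Q\vartheta_Q+\frac{L\sqrt\tau}{4\beta_0}.\tag{6}$$

If $v\ge\tau$, then (5) and Lemma 4.1 give $|\hat f-f_a(x_t)|\le\beta_0\sqrt{2v}\le W$.

If $v<\tau$, apply Lemma A.1 with $g=e_Q/(\sqrt3\rho_Q)$, for which $\lambda\|g\|^2=1/(3\tau)$. It gives $1/v\le N+1/(3v)$, so $N\ge1$ and $v\ge2/(3N)$. By Lemma 4.1,
$$W\ge\frac{2\beta_0}{\sqrt\tau N}.$$
By (5), $\sqrt\lambda\|\tilde\theta\|\le\beta_0+1\le\sqrt3\beta_0$. So Lemma A.1 also gives $|\hat f-\bar r|\le\beta_0/(\sqrt\tau N)$. Finally,
$$|\bar r-f_a(x_t)|\le\sqrt{L/N}+2\rho_Q\vartheta_Q\le\frac{\beta_0}{\sqrt\tau N}+\zeta_Q,$$
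by the arithmetic–geometric mean inequality. Adding the last two bounds proves (6).

*Step 4: Summation.* By (6) and Lemma 4.1, the regret of round $t$ is at most $2W_{t,a_t}+2\zeta_Q$.

There are at most $A|\mathcal Z|\le3BH\sqrt{T\mu}$ rounds in which the chosen action has $N=0$. Each costs at most $2$. In the other rounds, $W\le\beta/(2\sqrt A\rho_QN)$. For a fixed leaf and action, each value of $N$ occurs at most once. By (4), these rounds satisfy
$$\sum_tW_{t,a_t}\le\frac{\beta\sqrt A}2(1+\log T)\sum_Q\frac1{\rho_Q}\le C_B\sqrt{T\mu}\log^3T.$$

Let $T_Q\le\mu/\rho_Q^2$ count the rounds in which $Q$ is the leaf of the current context. Then
$$\sum_QT_Q\rho_Q\vartheta_Q\le\sqrt\mu\sum_Q\sqrt{T_Q}\,\vartheta_Q\le\sqrt{\mu TH},$$
and
$$\sum_QT_Q\frac{L\sqrt A\rho_Q}{\beta_0}\le\frac{L\mu\sqrt A}{\beta_0}\sum_Q\frac1{\rho_Q}\le C_B\sqrt{T\mu}\log T.$$
These bound the sum of the $\zeta_Q$. The failure event of Step 2 adds at most $2$ to the regret. ∎

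### B.2 Proof of Corollary 4.1

Take a tree with $n_j=2^{\lfloor2j\alpha/(1-\alpha)\rfloor}$ nodes at level $j$ and equal branching within each level. Given $1\le\lambda\le T$, let $j$ be the largest level with $n_j4^j\le T/\lambda$. Then $n_j\asymp(T/\lambda)^\alpha\asymp4^{-j}T/\lambda$.

The matrix $K_T$ is the sum of a positive semidefinite matrix of rank at most $\sum_{i\le j}n_i$ and one of trace $T4^{-j-1}$. So $d(\lambda,T)\le Cn_j$. Spreading the contexts evenly over level $j$ gives $n_j$ eigenvalues of size at least $3\lambda/8$. So $d(\lambda,T)\ge3n_j/11$.

The capacity is therefore $\alpha$, and $D\asymp A^{\frac1{1+\alpha}}T^{\frac\alpha{1+\alpha}}$. Apply Theorems 3.1 and 4.1. For the last claim, take $\mu=\max\{D,\lceil Tm^{-1/\alpha}\rceil\}$. ∎

### B.3 Proof of Proposition 4.1

Use the noiseless instance of Step 3 in Appendix A.2, now with $\Lambda=100\mu$ and $\Delta=c_0\sqrt{\mu/n}$. Then $J\ge cm$. By Markov's inequality, with probability at least $1/2$ the two hypotheses hold and at least $J/2$ points are good. We work on this event.

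Suppose a good point receives fewer than $n/100$ suboptimal plays and never becomes an anchor of action 2. Then action 1 is played there at some round with $N_1\ge n/5$.

At that round, the squared distance of its feature to the span of the anchors of action 1 is at most $\mu/N_1$, and $v_1\le1/N_1$. For action 2, the squared distance is at least the smallest eigenvalue of the Gram matrix, hence at least $\Lambda/n$. By (1),
$$\sigma_1^2\le\frac{10\mu}{\lambda n},\qquad\sigma_2^2\ge\frac{100\mu}{\lambda n}.$$
By (3), the index of action 2 exceeds that of action 1 by at least $(10-2\sqrt{10})\sqrt{\mu/n}-\Delta>0$, a contradiction.

So either $J/4$ points receive at least $n/100$ suboptimal plays each, or action 2 has at least $J/4$ anchors. In the second case, its total count $N$ satisfies $J/4\le\ell(1+C(N/\mu)^\alpha)$. Since $m\ge C\ell$, both cases give at least $c\,\ell^{-1/\alpha}T$ suboptimal plays. Each costs $\Delta\ge c\sqrt{\mu m/T}=c\,m^{\frac{\alpha-1}{2\alpha}}$. ∎

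### B.4 Proof of Theorem 4.2

On clustered contexts, the kernel is $\frac14(1+\mathbf 1\{g=g'\})(1+\mathbf 1\{t=t'\})$, and $k(0,x)=1/2$. The reward class and the algorithms do not depend on the choice of feature map, so we may write
$$\phi(0)=u,\qquad\phi(x_t)=\tfrac12u+\tfrac12h_{g_t}+\omega_t.$$
Here $u$ and the $h_g$ are orthonormal. The $\omega_t$ are orthogonal to them and to one another, with $\|\omega_t\|^2=1/2$.

**Part 1.** Set
$$L'=2\log(6T^4),\qquad\gamma=\sqrt{L'}\,(T/A)^{1/4},\qquad\lambda=\frac1{16T^3},\qquad\beta=\gamma/\sqrt\lambda.$$

*Step 1: Cells.* Condition on the dictionary. Each sampled user forms a cell, and all other users form one further cell $O$. The vector $P\phi(x_t)$, and hence the chosen action, depends on $x_t$ only through its cell.

For an anchor $z$, the vector $4\phi(z)-2u$ represents the indicator of its cell and has squared norm $12$. Taking one anchor per cell, these vectors are orthogonal to one another and to $u$. Subtracting their sum from $2u$ represents the indicator of $O$. So Lemma A.1 applies in every cell, with $\lambda\|g\|^2\le16m\lambda\le T^{-2}$.

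Also $\frac12\le\|(I-P)\phi(x_t)\|^2\le1$, which implies $v\le\tau$. Lemma 4.1 gives $\gamma v/3\le W\le\gamma v$.

*Step 2: Near optimism.* Let $F_a(g)=\frac12\langle\theta_a,u+h_g\rangle$, and let $\bar F_a$ be its conditional mean on the current cell. Given the past and the cell, the variable $\varepsilon_t+F_{a_t}(g_t)-\bar F_{a_t}$ is centered and sub-Gaussian with variance proxy $2$.

With probability at least $1-1/T$, all $|\varepsilon_t|\le\sqrt{L'}$, and for every cell, action and $N$, the first $N$ such variables sum to at most $\sqrt{2L'N}$ in absolute value. On this event, $\|\tilde\theta\|^2_{\tilde V}\le\sum_sr_s^2\le4TL'$. By orthogonality, we also have $\sum_t\max_a\langle\theta_a,\omega_t\rangle^2\le1$.

If $N\ge1$, Lemma A.1 gives $v\ge1/(2N)$ and
$$|\hat f-\bar F_a|\le\frac{2\sqrt{TL'}}{TN}+\sqrt{\frac{2L'}N}+\frac1{\sqrt N}\le4\sqrt{\frac{L'}N}\le\frac\gamma{6N}+\frac{24L'}\gamma\le W+\frac{24L'}\gamma.$$
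If $N=0$, then $v\ge T^2$, and $|\hat f-\bar F_a|\le2\sqrt{TL'v}+1\le\gamma v/3\le W$.

Summing as in Appendix B.1, the regret measured with the means $\bar F_a$ is at most
$$2A(m+1)\big(1+\gamma(1+\log T)\big)+48TL'/\gamma+2\le CA^{1/4}T^{3/4}\log^{3/2}T.$$

*Step 3: Cost of pooling.* The terms $\omega_t$ add at most $2\sqrt T$ to the regret. Let $p_g$ be the probability of user $g$, and let $\eta_g=\frac12\max_a|\langle\theta_a,h_g\rangle|$, so that $\sum_g\eta_g^2\le1/4$.

We have $\mathbb EF_{a_t}(g_t)=\mathbb E\bar F_{a_t}$. On $O$, we have $\max_aF_a(g)-\max_a\bar F_a\le\eta_g+\mathbb E[\eta\mid O]$, and this difference is zero on the other cells. Averaging over the dictionary, the remaining loss per round is at most
$$2\,\mathbb E\sum_{g\in O}p_g\eta_g\le\Big(\sum_gp_g^2(1-p_g)^m\Big)^{1/2}\le m^{-1/2}.$$
Since $T/\sqrt m\le A^{1/4}T^{3/4}$, Part 1 follows.

**Part 2.** Repeat Appendix A.3 with $J=\lceil\sqrt{T/A}\rceil$ users. Take $\theta_a=2\Delta\sum_gh_g$, summing over the users for which $a$ is best. The total squared norm is $4J\Delta^2=J^2A/(4T)\le1$. The regret is at least $3T\Delta/8\ge cA^{1/4}T^{3/4}$.

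**Part 3.** All instances are noiseless and have constant means, with $\theta_a=2f_au$. Let $b_t=\beta_t/\sqrt\lambda$ and $\lambda'=\lambda+\frac12$.

Time stamps never repeat, so the Gram matrix is that of $k_0=\frac14+\frac14\mathbf 1\{g=g'\}$ plus $I/2$. The K-UCB index is therefore
$$\hat f_a+b_t\sqrt{\tfrac12+s_a^2},$$
where $\hat f_a$ and $s_a/\sqrt{\lambda'}$ are the estimate and width of K-UCB for the kernel $k_0$ and regularization $\lambda'$. With a single user, the index is $f_ay_a+b_t\sqrt{1-y_a/2}$, where $y_a=N_a/(N_a+2\lambda')$.

If $b_{T'}\le1/4$, take a single user with $f_1=1/4$ and $f_2=3/8$. The index of action 1 is at least $y_1/4+b_t(1-y_1/2)\ge b_t$, so it is played $T'$ times.

Otherwise $b_t>1/4$ for $t>T'$. If $\lambda'>T/200$, take a single user with $f_1=1/32$. Playing action 1 after $T'$ requires $y_1/32\ge(y_1-y_2)/16$, and hence $N_2\ge N_1/202$. The regret is linear, as in Step 2 of Appendix A.2.

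If $\lambda'\le T/200$, take $J=\lfloor T/(200\lambda')\rfloor$ equally likely users and $f_1=1/100$. Suppose a good user receives at most $\lambda'$ suboptimal plays. Then action 1 is played for that user after $T'$, with $N_1\ge49\lambda'$ and $N_2\le\lambda'$.

Lemma A.1, applied to $k_0$ with the vector $2h_g$, gives $s_1^2\le1/49$ and $s_2^2\ge1/5$. By (3), $\hat f_1\le1/50$, while $\hat f_2=0$. But
$$\tfrac14\Big(\sqrt{\tfrac12+\tfrac15}-\sqrt{\tfrac12+\tfrac1{49}}\Big)>\tfrac1{50},$$
so action 2 has the larger index, a contradiction. Hence $R_T\ge J\lambda'/200\ge cT$. ∎
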